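# Classification with a Fixed Box-Counting Boundary: Decorated Dyadic Trees and Exact Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Bayes decision boundary in $[0,1]^d$ satisfies the box-counting condition of Scott and Nowak, no discrimination rule has worst-case excess error below order $n^{-1/d}$. The worst case, however, changes with the sample size $n$. We ask how slow learning can be when the distribution is held fixed. For $d\ge3$ and arbitrary label noise, a sequence $\varepsilon_n n^{-1/d}$ with $\varepsilon_n$ decreasing can be forced on every rule, at all large $n$, if and only if $\sum_n \varepsilon_n^{2d/(d-1)}/n<\infty$. The same test holds for $d=2$ under bounded noise. In particular, one rule converges at rate $o(n^{-1/d})$ for every distribution in the class, and gains a factor $(\log n)^{(d-1)/(2d)}$ on most dyadic ranges of $n$. The rule is a penalized dyadic tree with a hyperplane at each node. It is minimax optimal and runs in polynomial time for fixed $d$. The analysis rests on a heat-flow inequality showing that every box-counting boundary is nearly flat at most scales.

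## 1 Introduction

Consider a random pair $(X,Y)\in[0,1]^d\times\{0,1\}$, $d\ge2$, with distribution $P$ and regression function $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. A classifier $\phi$ errs with probability $L(\phi)=\mathbf P\{\phi(X)\ne Y\}$. The least possible value $L^*$ is attained by a Bayes classifier $\phi^*$. A discrimination rule builds a classifier $\phi_n$ from $n$ independent copies of $(X,Y)$, and its *learning curve* is
$$R_n(P)=\mathbf E\,L(\phi_n)-L^*.$$

To analyze dyadic classification trees (DCTs), Scott and Nowak [1] introduced classes $\mathcal F(C_1,C_2)$ in which the boundary of $\phi^*$ meets at most $C_2m^{d-1}$ cubes of side $1/m$. For $d\ge3$, the minimax rate for such boundaries is now known to be $n^{-1/d}$ (see Section 8).

Their class $\mathcal F$ is the union over all $C_1,C_2$. It contains every labelling of every dyadic grid, so no rate holds uniformly over it. What one can ask about $\mathcal F$ is this: *which learning curves can a single one of its members force?*

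The box-counting condition looks the same at every scale. One might therefore expect some boundary to be as hard as possible at all scales at once, and so to force the rate $n^{-1/d}$. We show that there is no such boundary, and we identify exactly the sequences that can be forced. For example, $n^{-1/d}(\log n)^{-a}$ can be forced if and only if $a>(d-1)/(2d)$.

The exponent has a simple explanation. Bumps of width $r$ and slope $\delta$ go unseen until $n\approx r^{-d}/\delta$, at which point they cost $\delta r\approx\delta^{(d-1)/d}n^{-1/d}$ in error. They also add about $\delta^2$ to the area of the boundary, and all scales must share a finite total area. The main work is to prove this accounting for arbitrary box-counting boundaries, and to exploit it without losing any unbounded factor.

Section 2 proves the flatness inequality. Sections 3 and 4 define the rule. Section 5 states the rates of convergence. Section 6 makes a comparison with ordinary DCTs, and Section 7 gives an algorithm. Sections 8–10 cover earlier work, open problems and conclusions. The two longer proofs are in the appendices.

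## 2 Flatness of Box-Counting Boundaries

Let $\mathcal P_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, called the cubes of *level* $j$. For a cube $Q$, let $sQ$ be the closed concentric cube with $s$ times the side. We write $\lambda$ for Lebesgue measure and $I$ for an indicator function.

Given a Borel set $G\subset\mathbf R^d$, define
$$b(Q)=\min_H\frac{\lambda\big((G\triangle H)\cap3Q\big)}{\lambda(Q)},$$
where $H$ ranges over halfspaces. The minimum is attained, by compactness. In this section, positive constants $c,C$ depend only on $d$.

**Theorem 1.** *Suppose $G$ is bounded and, for every $j\ge0$, its boundary $\partial G$ can be covered by $K2^{j(d-1)}$ cubes of side $2^{-j}$. Then*
$$\sum_{j\ge0}2^{-j(d-1)}\sum_{Q\in\mathcal P_j}b(Q)^2\le CK.$$

*Proof:* We may assume $\lambda(G)>0$. Let $\gamma$ be the standard Gaussian measure on $\mathbf R^d$ and $\Phi$ the standard normal distribution function. Put
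$$G_{x,t}=(G-x)/\sqrt t,\qquad u(x,t)=\gamma(G_{x,t}),\qquad v=\Phi^{-1}(u).$$
Then $\partial_tu=\frac12\nabla^2u$ and $\sqrt t\,\nabla u=\int_{G_{x,t}}z\,d\gamma(z)$. We bound
$$D(x,t)=\Phi'(v)-\sqrt t\,|\nabla u|$$
pointwise from below and in integral from above.

Fix $(x,t)$. Choose a unit vector $e$ with $\langle e,\nabla u\rangle=|\nabla u|$, and let $H=\{z:\langle e,z\rangle+v>0\}$. Then $\gamma(H)=u$ and $\int_H\langle e,z\rangle\,d\gamma=\Phi'(v)$. Hence
$$D=\int(\langle e,z\rangle+v)\,(I_H-I_{G_{x,t}})\,d\gamma=\int_{H\triangle G_{x,t}}|\langle e,z\rangle+v|\,d\gamma.$$
Let $p=\gamma(H\triangle G_{x,t})$. The slab $|\langle e,z\rangle+v|\le p/2$ has Gaussian measure at most $p/2$, so $D\ge p^2/4\ge0$.

Now let $Q$ have side $r$, with $x\in Q$ and $r^2\le t<4r^2$. The density of $x+\sqrt t\,z$, for $z\sim\gamma$, is at least $cr^{-d}$ on $3Q$. Thus $p\ge c\,b(Q)$, and
$$D\ge c\,b(Q)^2\quad\text{on }Q\times[r^2,4r^2).\tag{1}$$

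For the upper bound, let $V(t)=\int\Phi'(v)\,dx$. Since $\nabla u=\Phi'(v)\nabla v$, the inequality $D\ge0$ says that $|\nabla v|\le t^{-1/2}$. So $v$ grows at most linearly in $x$, while $u$ and its derivatives have Gaussian decay. This justifies differentiating under the integral and integrating by parts. Using $\partial_t\Phi'(v)=-v\,\partial_tu$, we get
$$V'(t)=\frac12\int\langle\nabla v,\nabla u\rangle\,dx\le\frac1{2\sqrt t}\int|\nabla u|\,dx,$$
and therefore
$$\frac{d}{dt}\big(t^{-1/2}V(t)\big)\le-\frac12\,t^{-3/2}\int D\,dx.\tag{2}$$

Gaussian tail estimates give
$$\Phi'(v)\le C\sqrt{\min(u,1-u)}\le C\exp\big(-c\,\mathrm{dist}(x,\partial G)^2/t\big).$$
Take $t=4^{-j}$, and bound the exponential by a sum of like terms, one for each covering cube. Each term has integral at most $C2^{-jd}$, so $t^{-1/2}V(t)\le CK$. Integrating (2) from $4^{-j}$ and letting $j\to\infty$ yields
$$\int_0^\infty\!\!\int D\;t^{-3/2}\,dx\,dt\le CK.$$
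The sets $Q\times[r^2,4r^2)$ are disjoint, and each has measure $r^{d-1}$ under $t^{-3/2}dx\,dt$. The theorem now follows from (1). $\square$

## 3 Decorated Dyadic Trees

We group $d$ consecutive splits of a DCT, so that an internal node has $2^d$ children. The parent of $Q$ is written $Q^+$. For an affine function $a$ and a cube $Q$ of level $j$, put $\|a\|_Q=2^j\sup_Q|a|$.

**Definition 1.** A *decorated tree* $T$ is a finite tree of dyadic cubes, rooted at $[0,1]^d$, in which each node $Q$ of level $j$ carries a function
$$a_Q(x)=\langle w,x\rangle+w_0,\qquad w\in\mathbf Z^d,\quad w_0\in2^{-j}\mathbf Z,\quad\|a_Q\|_Q\le4dn.$$
The node is *plain* if $a_Q\equiv\pm2^{-j}$. The classifier $\phi_T$ equals $I(a_Q>0)$ on each terminal node $Q$.

A node is charged for the amount by which it corrects its parent. Let $\kappa=2d+3$, and take $a_{Q^+}=0$ at the root. Define
$$\ell(Q)=\begin{cases}\kappa&\text{if $Q$ is plain,}\\ \kappa\,(1+\|a_Q-a_{Q^+}\|_Q)&\text{otherwise,}\end{cases}\qquad\ell(T)=\sum_{Q\in T}\ell(Q).$$

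**Lemma 1.** $\sum_Te^{-\ell(T)}\le1$.

*Proof:* The function $2^j(a_Q-a_{Q^+})$ is integer valued at the vertices of $Q$, and is determined by its values at $d+1$ affinely independent vertices. So $\|a_Q-a_{Q^+}\|_Q$ is an integer, and it equals $s$ for at most $(2s+1)^{d+1}\le e^{(2d+2)s}$ choices of $a_Q$. For fixed $a_{Q^+}$, the sum of $e^{-\ell(Q)}$ over $a_Q$ is thus at most $e^{-\kappa}(2+\sum_{s\ge0}e^{-s})\le\frac12$. A node is either terminal or split, so the claim follows by induction on the maximum depth. $\square$

## 4 Complexity Regularization for Decorated Trees

Let $\widehat L_n$ be the empirical error and $P_n$ the empirical measure. Let $T_j$ be $T$ with all nodes of level greater than $j$ removed, and set $\phi_{T_{-1}}\equiv0$.

Call $(T,J)$ *admissible* if $2^{Jd}\le n$ and $T$ has no node of level greater than $J$. With $\tau_j=2^{-1-3(J-j)/2}$, define
$$\mathrm{pen}(T,J)=\sum_{j=0}^J\left(\tau_j\,P_n\{\phi_{T_j}\ne\phi_{T_{j-1}}\}+\frac{\ell(T_j)}{n\tau_j}\right).$$

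For $d\ge3$, the *penalized decorated tree* $\phi_n$ minimizes $\widehat L_n(\phi_T)+\mathrm{pen}(T,J)$ over admissible pairs. It has no tuning parameters.

For $d=2$, we assume $|2\eta(X)-1|\ge\mu$ almost surely, for a known $\mu\in(0,1]$. In that case $\phi_n$ minimizes $\widehat L_n(\phi_T)+2\ell(T)/(\mu n)$ over the same trees.

**Theorem 2.** *If $d\ge3$, then for every distribution,*
$$R_n(P)\le\min_{(T,J)}\big\{L(\phi_T)-L^*+\mathbf E\,\mathrm{pen}(T,J)\big\}+\frac6{\sqrt n}.$$
*If $d=2$ and $|2\eta(X)-1|\ge\mu$ almost surely, then*
$$R_n(P)\le2\min_T\left\{L(\phi_T)-L^*+\frac{2(\ell(T)+1)}{\mu n}\right\}.$$

*Proof:* Let $d\ge3$, and fix $j\le J$. For a decorated tree $U$ with levels at most $j$, put
$$W_U=I(\phi_U(X)\ne Y)-I(\phi_{U_{j-1}}(X)\ne Y).$$
Then $W_U^2$ indicates that the two classifiers disagree. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
$$\mathbf E\exp(-\tau_jW_U-\tau_j^2W_U^2)\le\exp(-\tau_j\mathbf EW_U).$$
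Let $Z_{J,j}$ be the positive part of
$$\max_U\big\{n\tau_j\big(\mathbf EW_U-P_nW_U-\tau_jP_nW_U^2\big)-\ell(U)\big\}.$$
Markov's inequality and Lemma 1 give $\mathbf P\{Z_{J,j}>z\}\le e^{-z}$, so $\mathbf EZ_{J,j}\le1$.

Take $U=T_j$ and telescope over $j$. For all admissible pairs simultaneously,
$$L(\phi_T)\le\widehat L_n(\phi_T)+\mathrm{pen}(T,J)+|L(0)-\widehat L_n(0)|+\sum_{j=0}^J\frac{Z_{J,j}}{n\tau_j}.$$
The third term has mean at most $1/(2\sqrt n)$. Bound the last term by its sum over all admissible $J$. This is a double geometric series in expectation, with total at most $5n^{3/(2d)-1}\le5/\sqrt n$. Apply the inequality to the selected pair, compare its criterion with that of any fixed pair, and take expectations.

For $d=2$, let $W_T=I(\phi_T(X)\ne Y)-I(\phi^*(X)\ne Y)$ and $\tau=\mu/2$. We have $\mathbf EW_T\ge\mu\,\mathbf EW_T^2$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Hence $\mathbf Ee^{-\tau W_T}\le\exp(-\tau\mathbf EW_T/2)$. As before, there is a variable $Z$ with $\mathbf EZ\le1$ such that
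$$\tfrac12\mathbf EW_T\le P_nW_T+\frac{\ell(T)+Z}{n\tau}\quad\text{for all }T.$$
The rule minimizes the right side, and taking expectations gives the second bound. $\square$

## 5 Rate of Convergence for a Fixed Distribution

The *Bayes decision boundary* $\mathcal B$ is the set of discontinuities of $\phi^*$ on $[0,1]^d$. It is closed, and $\phi^*$ is constant on any convex subset of $[0,1]^d$ that misses it.

**Definition 2.** A distribution belongs to $\mathcal F(C_1,C_2)$ if it has a Bayes classifier whose boundary satisfies:

**A1 (Marginal):** $\mathbf P\{X\in A\}\le C_1\lambda(A)$ for every axis-parallel cube $A\subset\mathbf R^d$ that meets $\mathcal B$.

**A2 (Box counting):** For every $j\ge0$, $\mathcal B$ meets at most $C_22^{j(d-1)}$ cubes of $\mathcal P_j$.

The union of these classes is $\mathcal F$.

There are two differences from [1]. We use the topological boundary, and we impose A1 on all cubes meeting $\mathcal B$, not only on dyadic ones. A bounded density, as assumed in [2], implies A1.

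Let $\mathcal F_\mu$ consist of the members of $\mathcal F$ with $|2\eta(X)-1|\ge\mu$ almost surely. Let $\mathcal L$ consist of the noise-free distributions with $X$ uniform and $\phi^*(x)=I(x_d<g(x_1,\dots,x_{d-1}))$, where $g$ is 1-Lipschitz. Then $\mathcal L\subset\mathcal F_\mu\subset\mathcal F$.

**Definition 3.** A nonnegative sequence $\rho=(\rho_n)$ is *unavoidable* for a class if, for every discrimination rule, some $P$ in the class has $R_n(P)\ge\rho_n$ for all sufficiently large $n$.

The criterion is the convergence of
$$S(\rho)=\sum_{k\ge0}\ \max_{2^k\le n<2^{k+1}}\big(n^{1/d}\rho_n\big)^{2d/(d-1)}.$$

**Theorem 3.** *Let $\mathcal L\subseteq\mathcal G\subseteq\mathcal F$ if $d\ge3$, and $\mathcal L\subseteq\mathcal G\subseteq\mathcal F_\mu$ if $d=2$. A sequence $\rho$ is unavoidable for $\mathcal G$ if and only if $S(\rho)<\infty$.*

No regularity of $\rho$ is needed. When $\varepsilon_n=n^{1/d}\rho_n$ decreases, the criterion is equivalent to the one in the abstract. Theorem 3 follows at once from Theorems 4 and 5 below.

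**Corollary 1.** *Let $\mathcal G$ be as in Theorem 3, and let $a_*=(d-1)/(2d)$.*

1. *The penalized decorated tree has $R_n(P)=o(n^{-1/d})$ for every $P\in\mathcal G$.*
2. *For each $P\in\mathcal G$ and $\varepsilon>0$, it has $R_n(P)\le\varepsilon n^{-1/d}(\log n)^{-a_*}$ throughout $2^k\le n<2^{k+1}$, except for a set of $k$ of density zero.*
3. *The sequence $n^{-1/d}(\log 2n)^{-a}$ is unavoidable if and only if $a>a_*$.*
4. *If $0\le\varepsilon_n\to0$, every rule has $R_n(P)\ge\varepsilon_nn^{-1/d}$ infinitely often for some $P\in\mathcal L$.*

*Proof:* By Theorem 4 the series for $(R_n(P))$ converges, which gives part 1. In part 2, each exceptional $k$ contributes at least a constant times $1/(k+1)$ to that series, and a set of integers with summable reciprocals has density zero. Part 3 is a direct computation. For part 4, take $\rho_n=\varepsilon_nn^{-1/d}$ on a sparse enough subsequence and $\rho_n=0$ elsewhere. $\square$

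### 5.1 Upper Bound for Decorated Trees

**Theorem 4.** *For $d\ge3$, the penalized decorated tree satisfies*
$$\sup_{P\in\mathcal F(C_1,C_2)}S\big((R_n(P))_n\big)<\infty$$
*for all $C_1,C_2$. For $d=2$, the same holds over $\mathcal F(C_1,C_2)\cap\mathcal F_\mu$.*

The proof is in Appendix A. Minimax optimality is the statement that the terms of this series are uniformly bounded. Theorem 4 bounds their sum.

### 5.2 Lower Bound for All Rules

**Theorem 5.** *For $d\ge2$, every sequence with $S(\rho)<\infty$ is unavoidable for $\mathcal L$.*

The proof is in Appendix B.

The gain over the minimax rate depends on the boundary having dimension exactly $d-1$. Suppose that $g$ is only Hölder continuous with exponent $\nu<1$, so that its graph may have dimension $d-\nu$. The noise-free minimax rate is then $n^{-\nu/(d-1+\nu)}$ [3, 4]. We show at the end of Appendix B that a constant multiple of this rate is unavoidable.

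## 6 Comparison with Undecorated Trees

Ordinary DCTs do not share this gain, even when the boundary is a hyperplane.

**Proposition 1.** *Let $X$ be uniform and $Y=\phi^*(X)$, where $\phi^*(x)=I(x_1<x_2)$. Suppose a rule's output is constant on each dyadic cube that contains no training point. Then $R_n(P)\ge n^{-1/d}/16$ for all $n$.*

*Proof:* Choose a power of two $m$ with $2n\le m^d<2^{d+1}n$. The boundary bisects $m^{d-1}$ cubes of side $1/m$. Each is empty with probability at least $\frac12$, and then contributes $m^{-d}/2$ to the error. So $R_n(P)\ge1/(4m)$, and $m<4n^{1/d}$. $\square$

The proposition applies to every sequential DCT that never splits an empty cell, whatever its depth or penalty. This includes the rule of [1].

## 7 A Polynomial-Time Algorithm

For fixed $J$, the penalized risk is a sum over nodes. When $d\ge3$, a node $Q$ of level $j$ contributes
$$\tau_j\,P_n\big\{x\in Q:\ I(a_Q(x)>0)\ne I(a_{Q^+}(x)>0)\big\}+\frac{\ell(Q)}n\sum_{i=j}^J\tau_i^{-1}.$$
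When $d=2$, it contributes $2\ell(Q)/(\mu n)$. A terminal node also contributes its share of the empirical error.

These terms depend on the rest of the tree only through $a_{Q^+}$. Working upward from level $J$, tabulate the cost of the best subtree at $Q$ for each possible $a_{Q^+}$. Each entry is a minimum over $a_Q$ and over the choice to split or stop.

There are at most $2n$ cubes, at most $(8dn+1)^{d+1}$ functions per cube, and $O(\log n)$ values of $J$. The exact minimizer is thus found in polynomial time for fixed $d$. The degree is high, and we do not claim that the algorithm is practical.

## 8 Relations to Previous Work

Scott and Nowak [1] proved the upper bound $(\log n/n)^{1/(d+1)}$, and derived the minimax lower bound $n^{-1/d}$ from Tsybakov's [4]. They later reached the exponent $1/d$, up to logarithms, with a spatially adaptive penalty [2, 5]. For $d\ge3$ and bounded densities, entropy methods remove the logarithm; see Han [6]. Blaschzyk and Steinwart [7] study rectifiable boundaries under additional margin conditions. We know of no earlier $o(n^{-1/d})$ bound that holds for every box-counting boundary.

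Lower bounds for a fixed distribution were developed by Antos and Lugosi [8] and Antos [9], and are central to the theory of universal learning [10]. Those bounds hold for infinitely many $n$, as in part 4 of Corollary 1. That notion does not detect the exponent $2d/(d-1)$.

The closest statistical phenomenon is the superefficiency found by Brown, Low and Zhao [11] in function estimation over Sobolev classes. There, summability over scales is built into the definition of the class. Condition A2 gives only a uniform bound at each scale, and summability has to be derived.

Square sums of flatness coefficients originate with Dorronsoro [12], Jones [13], and David and Semmes [14]. For Lipschitz graphs, Theorem 1 is essentially Dorronsoro's theorem. The principle that bounded perimeter forces flatness at most scales appears in Cheeger, Kleiner and Naor [15], and Theorem 1 may be known to specialists in some form. Our proof uses the semigroup method of Bakry and Ledoux [16], to whom the inequality $D\ge0$ is due. Mossel and Neeman [17] and Eldan [18] used related deficits to measure distance from a halfspace.

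Hyperplanes in dyadic cells are Donoho's wedgelets [19]. Decorated trees were used for classification in [5, 20]. Coding a child's hyperplane relative to its parent's, and optimizing such models by dynamic programming, come from image compression [21, 22]. The level-by-level penalty is a form of chaining, in the spirit of [23, 24].

## 9 Future Work

Theorem 3 does not cover the plane with unrestricted noise. There the costs of the different levels in our penalty no longer decay geometrically. We also do not know whether the same test holds when A1 is required only for dyadic cubes. Finally, it would be useful to attain Theorem 4 in nearly linear time.

## 10 Conclusions

For box-counting boundaries, the rate $n^{-1/d}$ describes a worst case that changes with $n$, and no single distribution can force it. A fixed boundary has a finite amount of roughness to divide among all scales. The series $S$ says exactly which learning curves this allows.

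## A Proof of Theorem 4

Fix $P\in\mathcal F(C_1,C_2)$. Constants here depend only on $d,C_1,C_2$, and also on $\mu$ when $d=2$.

Let $f:[-1,2]^d\to[0,1]^d$ reflect each coordinate in $0$ and in $1$, and put $G=\{x\in[-1,2]^d:\phi^*(f(x))=1\}$. The boundary of $G$ lies in $3^d$ copies of $\mathcal B$ together with the faces of $[-1,2]^d$. So Theorem 1 applies.

Let $\mathcal M_j$ be the set of cubes of level $j$ that meet $\mathcal B$, and define
$$\beta_j=2^{-j(d-1)}\sum_{Q\in\mathcal M_j}b(Q),\qquad\beta_{-1}=1.$$
The Cauchy–Schwarz inequality, A2 and Theorem 1 give
$$\sum_{j\ge-1}\beta_j^2\le C.\tag{3}$$

**Lemma 2.** *Let $J\ge0$ and $1\le M\le n$. There is a decorated tree $T$ with levels at most $J$ such that, for $0\le j\le J$,*
$$\mathbf P\{\phi_{T_j}(X)\ne\phi^*(X)\}\le C2^{-j}(\beta_j+1/M),\tag{4}$$
$$\ell(T_j)\le C\sum_{i=0}^j2^{i(d-1)}\big(1+M(\beta_i+\beta_{i-1})\big).\tag{5}$$

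*Proof:* Split exactly the cubes of $\mathcal M_j$ with $j<J$. A node that misses $\mathcal B$ is made plain, with the label given by $\phi^*$.

For $Q\in\mathcal M_j$, of side $r=2^{-j}$, let $H_Q=\{\alpha_Q>0\}$ attain $b(Q)$, where $\alpha_Q$ is affine with unit gradient. If $\alpha_Q$ has no zero in $2Q$, make $Q$ plain with the sign of $\alpha_Q$. Otherwise, obtain $a_Q$ from $M\alpha_Q$ by rounding the gradient to $\mathbf Z^d$ and the value at one vertex of $Q$ to $r\mathbf Z$. We call such a node *rounded*. It satisfies
$$|a_Q-M\alpha_Q|\le2dr\ \text{ on }2Q,\qquad\|a_Q\|_Q\le4dM.\tag{6}$$

*The error.* For $Q\in\mathcal M_j$, let $E=\{x\in2Q:I(a_Q(x)>0)\ne I_G(x)\}$. Rounding changes the sign only where $|\alpha_Q|\le2dr/M$, so
$$\lambda(E)\le r^d\big(b(Q)+C/M\big).$$

We convert this to a probability. By A1 and A2, $\mathbf P\{X\in\mathcal B\}=0$. For $x\in(E\cap Q)\setminus\mathcal B$, let $A_x$ be the closed cube centered at $x$ whose side is the sup-norm distance from $x$ to $\mathcal B$. That distance is at most $r$, so $A_x\subset2Q$. Moreover $5A_x$ meets $\mathcal B$.

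Since $f(A_x)\subset A_x\cap[0,1]^d$, and the latter set misses $\mathcal B$, the function $I_G$ is constant on $A_x$. By central symmetry, $a_Q$ gives at least half of $A_x$ the same label as $x$. Thus $\lambda(A_x)\le2\lambda(A_x\cap E)$.

The Vitali covering lemma provides disjoint cubes $A_x$ whose dilates $5A_x$ cover $(E\cap Q)\setminus\mathcal B$. By A1,
$$\mathbf P\{X\in E\cap Q\}\le2\cdot5^dC_1\lambda(E).$$
The classifier $\phi_{T_j}$ agrees with $\phi^*$ outside the cubes of $\mathcal M_j$. Summing over those cubes proves (4).

*The cost.* There are at most $C2^{i(d-1)}$ nodes of level $i$, and the root costs at most $CM$. It therefore suffices to show that every rounded node other than the root satisfies
$$\|a_Q-a_{Q^+}\|_Q\le C\big(1+M(b(Q)+b(Q^+))\big).\tag{7}$$
Let $p\in2Q$ be a zero of $\alpha_Q$, and let $B$ be the Euclidean ball of radius $r/2$ about $p$. Then $B\subset3Q\subset2Q^+$. Comparing both halfspaces with $G$ gives
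$$\theta:=\frac{\lambda\big((H_Q\triangle H_{Q^+})\cap B\big)}{\lambda(B)}\le C\big(b(Q)+b(Q^+)\big).$$

If $\alpha_{Q^+}$ has no zero in $B$, then $\theta=\frac12$. In that case (7) holds because $\|a_Q\|_Q+\|a_{Q^+}\|_Q\le CM$.

Otherwise $Q^+$ is also rounded. Let $H'$ be the translate of $H_{Q^+}$ whose boundary passes through $p$. Both $H'$ and $H_Q$ bisect $B$, so
$$\lambda\big((H'\triangle H_{Q^+})\cap B\big)=\big|\lambda(H_Q\cap B)-\lambda(H_{Q^+}\cap B)\big|\le\theta\lambda(B).$$
The set on the left is a slab of thickness $|\alpha_{Q^+}(p)|\le r/2$ adjoining an equator of $B$. Hence $|\alpha_{Q^+}(p)|\le C\theta r$. The angle between the two gradients is
$$\pi\,\lambda\big((H'\triangle H_Q)\cap B\big)/\lambda(B)\le2\pi\theta.$$
It follows that $\|\alpha_Q-\alpha_{Q^+}\|_Q\le C\theta$. Together with (6) for $Q$ and $Q^+$, this proves (7). $\square$

To prove the theorem, we first smooth the sequence $(\beta_j)$. Put
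$$\delta_j=\sup_{i\ge-1}2^{-|i-j|/4}\min(\beta_i,1).$$
Then $2^{-(j+1)/4}\le\delta_j\le1$, and consecutive terms differ by a factor of at most $2^{1/4}$. By (3), $\beta_j\le C\delta_j$ and $\sum_j\delta_j^2\le C$.

The numbers $n_J=2^{Jd}/\delta_J$ increase, with ratios between $2^{d-1/4}$ and $2^{d+1/4}$, and $n_0<2$. Given $n\ge2$, choose $J$ with $n_J\le n<n_{J+1}$. Apply Lemma 2 with $M=1/\delta_J$. The resulting pair $(T,J)$ is admissible.

Write $h=\delta_J2^{-J}$, so that $nh\ge2^{J(d-1)}$. With $s=J-j$, the bounds (4) and (5) become
$$\mathbf P\{\phi_{T_j}(X)\ne\phi^*(X)\}\le Ch\,2^{5s/4},\qquad\ell(T_j)\le Cnh\,2^{-s(d-5/4)}.$$
The first bound also holds for $j=-1$, because $h\,2^{5(J+1)/4}\ge1$. Taking $s=0$ gives $L(\phi_T)-L^*\le Ch$ and $\ell(T)\le Cnh$. For $d\ge3$, we also have
$$\mathbf E\,\mathrm{pen}(T,J)\le Ch\sum_{s\ge0}\big(2^{-s/4}+2^{-s(d-11/4)}\big)\le Ch.$$

Theorem 2 now gives $R_n(P)\le Ch+6/\sqrt n$ for $d\ge3$, and $R_n(P)\le Ch$ for $d=2$. The term $6/\sqrt n$ contributes a convergent geometric series to $S$ when $d\ge3$.

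Since $n<n_{J+1}$, we have $n^{1/d}h\le C\delta_J^{(d-1)/d}$, that is,
$$(n^{1/d}h)^{2d/(d-1)}\le C\delta_J^2.$$
Each interval $[n_J,n_{J+1})$ meets at most $d+2$ of the ranges $[2^k,2^{k+1})$. Therefore
$$S\big((R_n(P))_n\big)\le C+C\sum_J\delta_J^2\le C.\qquad\square$$

## B Proof of Theorem 5

Fix a rule. We construct a random 1-Lipschitz function $g$ and show that, with positive probability, the corresponding distribution $P_g\in\mathcal L$ has the required property. Constants depend only on $d$.

*Scales.* Let $N_j=2^{6dj}$ and $\varepsilon_0=1$. For $j\ge1$, let $\varepsilon_j$ be the maximum of $n^{1/d}\rho_n$ over $N_{j-1}\le n<N_j$. For a constant $A\ge1$, set
$$\delta_j=A\sup_{i\ge0}2^{-|i-j|}\varepsilon_i^{d/(d-1)},\qquad m_j=\big\lceil(128N_j\delta_j)^{1/d}\big\rceil,$$
$$h_j=\delta_j/m_j,\qquad K_j=m_j^{d-1}.$$
Since $S(\rho)<\infty$, we have $\sum_j\delta_j^2<\infty$. Also $\delta_j\ge2^{-j}$, and consecutive $\delta_j$ differ by a factor of at most $2$. It follows that
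$$m_{j+1}\ge16m_j,\qquad h_{j+1}\le h_j/8,\qquad N_jh_j\le K_j/128.\tag{8}$$
Moreover $h_j\ge c\,\delta_j^{(d-1)/d}N_j^{-1/d}$. We may therefore fix $A$ so large that
$$h_j\ge64\rho_n\quad\text{whenever }N_{j-1}\le n<N_j.\tag{9}$$

*The boundary.* Fix a smooth function $\psi$ supported in $(0,1)^{d-1}$, with $0\le\psi\le1$ and with $\psi=1$ on a set of measure at least $\frac12$. Let $j_0$ be large, and put $g_{j_0-1}\equiv\frac12$.

At step $j\ge j_0$, divide $[0,1]^{d-1}$ into $K_j$ cells of side $1/m_j$. Call a cell *active* if $|\nabla g_{j-1}|\le\frac12$ throughout it. Form $g_j$ by adding, on each active cell, a copy of $\psi$ scaled to that cell and multiplied by $\pm h_j$. The signs are independent and fair.

The added bumps have first derivatives at most $C\delta_j$ and second derivatives at most $C\delta_jm_j$. For $j_0$ large enough, the following hold.

1. Every $g_j$, and hence $g=\lim g_j$, is 1-Lipschitz with values in $[\frac14,\frac34]$. Also $h_j\le\frac18$ for $j\ge j_0$.
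2. On a cell of step $j$, the gradient of $g_{j-1}$ varies by at most $C\sum_{j_0\le i<j}\delta_im_i/m_j\le\frac14$.
3. For each $x'\in[0,1]^{d-1}$, the sequence $\nabla g_j(x')$ is a martingale, and Doob's inequality gives
$$\mathbf P\Big\{\sup_j|\nabla g_j(x')|>\tfrac14\Big\}\le C\sum_{j\ge j_0}\delta_j^2\le\tfrac14.$$

Let $\Omega$ be the event that the set $\{x':\sup_j|\nabla g_j(x')|>\frac14\}$ has measure at most $\frac12$. By item 3 and Markov's inequality, $\mathbf P(\Omega)\ge\frac12$. By item 2, every inactive cell lies in that set. So on $\Omega$, at least half the cells are active at every step.

*One sample size.* Let $j\ge j_0$ and $N_{j-1}\le n<N_j$. Condition on $g_{j-1}$, and suppose at least $K_j/2$ cells are active at step $j$.

By (8), $|g-g_{j-1}|\le2h_j$. All labels outside the band $|x_d-g_{j-1}(x')|\le2h_j$ are thus already determined. The number $\Lambda$ of training points in the band is binomial with mean at most $4nh_j\le K_j/32$, so $\mathbf E\,2^\Lambda\le e^{K_j/32}$. Given the training inputs and any internal randomness of the rule, $\phi_n$ belongs to a list of at most $2^\Lambda$ classifiers. This list is independent of the signs at step $j$.

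For each active cell, consider the points $(x',x_d)$ such that the scaled copy of $\psi$ equals $1$ at $x'$ and $|x_d-g_{j-1}(x')|\le h_j/2$. This region has volume at least $h_j/(2K_j)$. Since $|g-g_j|\le h_j/7$, the true label is constant on the region and is given by the cell's sign.

A fixed classifier is wrong on at least half of the region for at least one of the two signs. By Hoeffding's inequality, this happens in at least $K_j/8$ regions, except with probability $e^{-K_j/16}$. When it does, the error is at least $h_j/32$. A union bound over the list gives
$$\mathbf P\big(\Omega\cap\{L(\phi_n)<h_j/32\}\big)\le e^{K_j/32}\,e^{-K_j/16}=e^{-K_j/32}.$$

*All sample sizes.* Here $L^*=0$. If $R_n(P_g)<h_j/64$, then given the signs, $L(\phi_n)<h_j/32$ with probability at least $\frac12$. By (9),
$$\mathbf P\big(\Omega\cap\{R_n(P_g)<\rho_n\}\big)\le2e^{-K_j/32}.$$
Since $K_j\ge16^j$, the sum $\sum_jN_je^{-K_j/32}$ is finite. By the Borel–Cantelli lemma, almost every outcome in $\Omega$ has $R_n(P_g)\ge\rho_n$ for all large $n$. $\square$

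For the remark in Section 5.2, choose an integer $m$ with $m^\nu\ge8$. Take $m_j=m^j$, $h_j=m_j^{-\nu}$ and $N_j=K_j/(128h_j)$, and make every cell active. Then
$$|g(x')-g(y')|\le C\sum_jm_j^{-\nu}\min(1,m_j|x'-y'|)\le C_\nu|x'-y'|^\nu.$$
The last two steps of the proof apply unchanged. They give $R_n(P_g)\ge h_j/64\ge c_\nu\,n^{-\nu/(d-1+\nu)}$ for all large $n$.
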